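\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\xk}{\bx^{(k)}}
\newcommand{\dk}{\bd^{(k)}}
\newcommand{\xhat}{\widehat{\bx}^{(k)}}
\newcommand{\xbar}{\overline{\bx}^{(k)}}
\newcommand{\xt}{\widetilde{\bx}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short convergence proof for the ACQUIRE method\\
in TV-based Poisson image restoration}
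\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the convergence of ACQUIRE, the inexact
line-search method of di~Serafino, Landi and Viola for minimizing a
Kullback-Leibler divergence plus a smoothed Total Variation. The main observation
is that half of a feasible step cannot reduce any predicted intensity by more than
one half. It follows that every steplength up to $(1-\eta)/2$ passes the Armijo
test with parameter $\eta$, whatever the data. One chain of inequalities then
shows that each limit point of the iterates minimizes its own quadratic model,
and hence the objective function. The proof uses neither a Lipschitz constant nor
strong convexity of the models, and it does not need the search directions to
tend to zero. It recovers the original convergence theorems in full, gives a
data-independent bound on the steplengths, and remains valid when the shift added
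to the Hessian is removed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Photon-counting devices, such as those used in microscopy, emission tomography
and astronomy, produce images affected by Poisson noise. In the usual discrete
model, an unknown image $\bx\in\R^n_+$ gives rise to data $\by\in\R^m_+$ with mean
$\bu(\bx)=A\bx+\bb$, where the background $\bb\in\R^m$ and the matrix
$A=(a_{ij})\in\R^{m\times n}$ satisfy
\begin{equation}\label{eq:A}
  \bb>\bzero,\qquad a_{ij}\ge0,\qquad \sum_{i=1}^m a_{ij}=1\ \text{ for all } j.
\end{equation}
The data misfit is measured by the Kullback-Leibler (KL) divergence
\[
  D_{KL}(\bx)=\sum_{j=1}^m\Big(y_j\ln\frac{y_j}{u_j(\bx)}+u_j(\bx)-y_j\Big),
\]
in which the logarithmic term is zero if $y_j=0$. Edges are preserved by adding a
smoothed Total Variation (TV),
\[
  TV_\mu(\bx)=\sum_{i=1}^n\phi_\mu(\|D_i\bx\|),\qquad
  \phi_\mu(r)=\begin{cases} r & \text{if } r>\mu,\\
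  \frac12\big(\frac{r^2}{\mu}+\mu\big) & \text{if } 0\le r\le\mu.\end{cases}
\]
Here $\mu>0$, $D_i\in\R^{2\times n}$ is the discrete gradient at pixel $i$, and
$\|\cdot\|$ is the Euclidean norm. Given $\lambda>0$ and any nonempty closed
convex set $\mS\subseteq\R^n_+$, the restoration problem is
\begin{equation}\label{eq:pb}
  \minimize_{\bx\in\mS}\ F(\bx):=D_{KL}(\bx)+\lambda\,TV_\mu(\bx).
\end{equation}

Di~Serafino, Landi and Viola~\cite{DLV} introduced ACQUIRE to solve~\eqref{eq:pb}.
The method minimizes a quadratic model of $F$ inexactly and then performs an
Armijo line search. Their main result is that the iterates have limit points,
that all of these solve~\eqref{eq:pb}, and that the full sequence converges if
$F$ is strictly convex~\cite[Theorems~3 and~4]{DLV}. Their proof bounds the
steplengths by combining the descent lemma with strong convexity of the models.
It then shows that the iterates and the exact and inexact model minimizers
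approach each other, and concludes by the lower semicontinuity of the norm of the
projected gradient. The strictly convex case is handled by a further argument
that traps the iterates near the solution.

Several general theories apply to methods of this type. As noted in~\cite{DLV},
the result could be obtained by adapting the framework of Facchinei, Lampariello
and Scutari~\cite{FLS}, which has strongly convex subproblems. Bonettini, Loris,
Porta and Prato~\cite[Theorem~4.1]{BLPP} avoid Lipschitz constants. They use
strong convexity, continuity of the solution map of the subproblems, and an
argument by contradiction for vanishing steplengths. Lee and Wright~\cite{LW}
obtain rates under a relative inexactness criterion, with a steplength bound that
depends on Lipschitz and strong convexity constants. Malitsky and Ochs~\cite{MO}
treat more general model functions in a conditional-gradient scheme. A different
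approach exploits the logarithm directly. Self-concordance gives damped Newton
steps whose length depends on the Newton decrement~\cite{TKC}, and these have
recently been applied to the KL divergence in~\cite{LCU}. A related step-halving
analysis of a constrained Newton method for mixture likelihoods is due to
Wang~\cite{Wang}.

In this paper we show that, on the first half of any feasible step, $F$ is
bounded above by its quadratic model with the curvature doubled. The change in
$F$ and the decrease of the model are then expressed through the same quadratic
form, so that neither has to be compared with the Euclidean norm. This makes the
brief limit argument known for majorization-minimization methods available for
ACQUIRE. We take that argument from Razaviyayn, Hong and
Luo~\cite[Theorem~1]{RHL}, who state it for exactly minimized global upper
bounds. The two scalar estimates we use are also classical: one is a quadratic
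bound on the logarithm, and the other is the half-quadratic bound underlying
iterative reweighting~\cite{GR,CM,RW}. Our contribution is to combine these
ingredients with the feasibility of the inexact model minimizer. No convergence
result from the works above is invoked.

Section~\ref{sec:prelim} collects elementary facts about $F$, and
Section~\ref{sec:method} recalls the method. The proof is given in
Section~\ref{sec:conv}, and Section~\ref{sec:concl} closes the paper.

\section{Preliminaries}\label{sec:prelim}

By~\eqref{eq:A}, $\bu(\bx)>\bzero$ on $\R^n_+$. Setting
$w_i(\bx)=1/\max\{\|D_i\bx\|,\mu\}$, direct differentiation gives
\begin{gather*}
  \nabla D_{KL}(\bx)=A^T\Big(\be-\frac{\by}{\bu(\bx)}\Big),\qquad
  \nabla^2D_{KL}(\bx)=A^T\diag\Big(\frac{\by}{\bu(\bx)^2}\Big)A,\\
  \nabla TV_\mu(\bx)=\sum_{i=1}^n w_i(\bx)D_i^TD_i\bx,
\end{gather*}
where $\be$ is the vector of ones and operations on vectors act entrywise. These
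functions and the weights $w_i$ are continuous on $\R^n_+$.

The function $F$ is nonnegative. It is convex, because $\nabla^2D_{KL}$ is
positive semidefinite and $\phi_\mu$ is convex and nondecreasing. It is also
coercive on $\R^n_+$, because the $j$th term of $D_{KL}$ is nonnegative and tends
to infinity with $u_j$, while $\sum_ju_j(\bx)\ge\sum_ix_i$ by~\eqref{eq:A}.

By convexity, a point $\bx\in\mS$ solves~\eqref{eq:pb} if and only if
\begin{equation}\label{eq:opt}
  \nabla F(\bx)^T(\bz-\bx)\ge0\quad\text{for all }\bz\in\mS.
\end{equation}
The results of~\cite{DLV} are phrased in terms of the projected gradient
$\nabla_\mS F(\bx)$, the projection of $-\nabla F(\bx)$ onto the tangent cone to
$\mS$ at $\bx$. This cone is the closure of the cone generated by $\mS-\bx$, so
\eqref{eq:opt} is equivalent to $\nabla_\mS F(\bx)=\bzero$.

\section{The inexact minimization method}\label{sec:method}

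Let $\gamma\ge0$. At the iterate $\xk$, ACQUIRE replaces $D_{KL}$ by its
second-order Taylor polynomial plus $\frac\gamma2\|\bz-\xk\|^2$, and $TV_\mu$ by
the reweighted norm $\frac12\sum_iw_i(\xk)\|D_i\bz\|^2$ plus a constant. The
resulting model $F_k(\bz)$ of $F(\bz)$ satisfies $F_k(\bz)-F_k(\xk)=Q(\xk,\bz)$,
where
\begin{align*}
  Q(\bx,\bz)&=\nabla F(\bx)^T(\bz-\bx)+\tfrac12(\bz-\bx)^TH(\bx)(\bz-\bx),\\
  H(\bx)&=\nabla^2D_{KL}(\bx)+\lambda\sum_{i=1}^nw_i(\bx)D_i^TD_i+\gamma I.
\end{align*}
Note that $H(\bx)$ is positive semidefinite and that $Q$ is continuous on
$\mS\times\mS$.

Let $\xbar$ be a minimizer of $Q(\xk,\cdot)$ over $\mS$. It clearly exists if
$\gamma>0$ or $\mS$ is bounded, which covers the cases considered in~\cite{DLV};
the remaining case is settled at the end of Section~\ref{sec:conv}.
Algorithm~\ref{alg} is the method of~\cite{DLV} in this notation. The second
condition in~\eqref{eq:err} is the requirement $F_k(\xhat)\le F_k(\xk)$. Both
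conditions can be met, for example by $\xhat=\xbar$, and the iterates stay in
$\mS$ by convexity.

\begin{algorithm}[ht]
\caption{ACQUIRE~\cite{DLV}}\label{alg}
\begin{algorithmic}[1]
\STATE input: $\bx^{(0)}\in\mS$, $\eta,\delta\in(0,1)$, and positive tolerances
       $\varepsilon_k\to0$
\FOR{$k=0,1,2,\ldots$}
\STATE find $\xhat\in\mS$ with
  \begin{equation}\label{eq:err}
    \|\xhat-\xbar\|\le\varepsilon_k\quad\text{and}\quad Q(\xk,\xhat)\le0
  \end{equation}
\STATE $\dk:=\xhat-\xk$, \ $\bg_k:=\nabla F(\xk)$
\STATE let $\alpha_k$ be the first $\alpha$ among $1,\delta,\delta^2,\ldots$ with
  \begin{equation}\label{eq:armijo}
    F(\xk+\alpha\dk)-F(\xk)\le\eta\,\alpha\,\bg_k^T\dk
  \end{equation}
\STATE $\bx^{(k+1)}:=\xk+\alpha_k\dk$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Well-posedness and convergence}\label{sec:conv}

We start with the upper bound on which the analysis rests.

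\begin{lemma}[Half-step lemma]\label{lem:half}
If $\bx\ge\bzero$ and $\bx+2\bv\ge\bzero$, then
\[
  F(\bx+\bv)-F(\bx)\le\nabla F(\bx)^T\bv+\bv^TH(\bx)\bv.
\]
\end{lemma}

\begin{proof}
Put $t_j=(A\bv)_j/u_j(\bx)$. Since $\bu(\bx)+2A\bv=\bu(\bx+2\bv)>\bzero$, we have
$t_j>-\frac12$. For $t>-\frac12$ the function $t^2-t+\ln(1+t)$ is nonnegative, as
it vanishes at $0$ and its derivative $t(1+2t)/(1+t)$ has the sign of $t$. Hence
\[
  D_{KL}(\bx+\bv)-D_{KL}(\bx)-\nabla D_{KL}(\bx)^T\bv
  =\sum_jy_j\big(t_j-\ln(1+t_j)\big)\le\sum_jy_jt_j^2
  =\bv^T\nabla^2D_{KL}(\bx)\bv.
\]
Next, $\phi_\mu(r)=\min_{s\ge\mu}\frac12(r^2/s+s)$, with the minimum attained at
$s=\max\{r,\mu\}$. The value $s=1/w_i(\bx)$ is thus optimal for $r=\|D_i\bx\|$
and admissible for $r=\|D_i(\bx+\bv)\|$, so
\begin{align*}
  TV_\mu(\bx+\bv)-TV_\mu(\bx)
  &\le\tfrac12\sum_iw_i(\bx)\big(\|D_i(\bx+\bv)\|^2-\|D_i\bx\|^2\big)\\
  &=\nabla TV_\mu(\bx)^T\bv+\tfrac12\sum_iw_i(\bx)\|D_i\bv\|^2.
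\end{align*}
Adding $\lambda$ times this estimate to the previous one proves the lemma.
\end{proof}

The lemma gives well-posedness at once, with a bound that involves only the two
line-search parameters.

\begin{theorem}\label{th:step}
At every iteration, $\bg_k^T\dk\le0$ and~\eqref{eq:armijo} holds for all
$\alpha\in(0,(1-\eta)/2]$. Hence the line search terminates, and
$\alpha_k\ge\overline\alpha:=\delta(1-\eta)/2$.
\end{theorem}

\begin{proof}
The second condition in~\eqref{eq:err} gives
$0\le(\dk)^TH(\xk)\dk\le-2\,\bg_k^T\dk$. If $0<\alpha\le(1-\eta)/2$, the point
$\xk+2\alpha\dk$ lies between $\xk$ and $\xhat$, so it is nonnegative.
Lemma~\ref{lem:half} with $\bv=\alpha\dk$ yields
\[
  F(\xk+\alpha\dk)-F(\xk)\le\alpha(1-2\alpha)\,\bg_k^T\dk
  \le\eta\,\alpha\,\bg_k^T\dk .
\]
Finally, either $\alpha_k=1$, or $\alpha_k/\delta$ was rejected and therefore
exceeds $(1-\eta)/2$.
\end{proof}

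We can now prove the main result.

\begin{theorem}\label{th:conv}
The sequence $\{\xk\}$ produced by Algorithm~\ref{alg} is bounded, and so has a
convergent subsequence. Every limit point $\xt$ solves~\eqref{eq:pb};
equivalently, $\xt\in\mS$ and $\nabla_\mS F(\xt)=\bzero$.
\end{theorem}

\begin{proof}
By~\eqref{eq:armijo} and Theorem~\ref{th:step}, the nonnegative sequence
$\{F(\xk)\}$ is nonincreasing. Hence it converges, and $\{\xk\}$ is bounded by
coercivity. For any fixed $\bz\in\mS$,
\begin{equation}\label{eq:chain}
  \frac{F(\bx^{(k+1)})-F(\xk)}{\eta\,\overline\alpha}
  \le\bg_k^T\dk
  \le\bg_k^T(\xbar-\xk)+\varepsilon_k\|\bg_k\|
  \le Q(\xk,\bz)+\varepsilon_k\|\bg_k\|.
\end{equation}
The first inequality follows from~\eqref{eq:armijo} and Theorem~\ref{th:step},
the second from~\eqref{eq:err}, and the third from
$\bg_k^T(\xbar-\xk)\le Q(\xk,\xbar)\le Q(\xk,\bz)$.

Let $k\to\infty$ along a subsequence with $\xk\to\xt$; then $\xt\in\mS$, as $\mS$
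is closed. The left-hand side of~\eqref{eq:chain} tends to $0$, and by continuity
the right-hand side tends to $Q(\xt,\bz)$. Thus $Q(\xt,\bz)\ge0=Q(\xt,\xt)$ for
all $\bz\in\mS$, that is, $\xt$ minimizes $Q(\xt,\cdot)$ over the convex set
$\mS$. The gradient of this function at $\xt$ is $\nabla F(\xt)$, so its
first-order optimality condition is~\eqref{eq:opt} with $\bx=\xt$.
\end{proof}

The strictly convex case needs no further estimate.

\begin{theorem}\label{th:whole}
If~\eqref{eq:pb} has only one solution, in particular if $F$ is strictly convex,
then $\{\xk\}$ converges to that solution.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:conv} the sequence is bounded and the solution is its only
limit point.
\end{proof}

We end with a remark on $\gamma$, which is needed only to go beyond the setting
of~\cite{DLV}. The proofs above do not use $\gamma>0$, and the existence of
$\xbar$ does not require it either. Indeed, for $\bx,\bz\ge\bzero$ and
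$t_j=(A(\bz-\bx))_j/u_j(\bx)$, assumption~\eqref{eq:A} gives
\[
  Q(\bx,\bz)\ge\sum_i(z_i-x_i)+\sum_jy_j\big(\tfrac12t_j^2-t_j\big)
  -\frac\lambda2\sum_iw_i(\bx)\|D_i\bx\|^2 .
\]
Since $\frac12t^2-t\ge-\frac12$, the function $Q(\bx,\cdot)$ is coercive on
$\R^n_+$ and attains its minimum on $\mS$. Theorems~\ref{th:step}--\ref{th:whole}
therefore hold for $\gamma=0$ with no additional assumption on $\by$, $A$ or
$\mS$, and with any choice of the minimizer $\xbar$.

\section{Conclusions}\label{sec:concl}

The convergence of ACQUIRE follows from the half-step lemma and the single
chain~\eqref{eq:chain}. Theorems~\ref{th:step}, \ref{th:conv} and~\ref{th:whole}
contain Theorems~2, 3 and~4 of~\cite{DLV}, with the same feasible sets and the
same inexactness conditions, and with no requirement on how fast $\varepsilon_k$
tends to zero.

The shorter argument also gives more information. The steplength bound
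in~\cite{DLV} is $\min\{1,\delta\gamma(1-\eta)/L\}$, where $L$ is a Lipschitz
constant of $\nabla F$, and it deteriorates as $\gamma$, $\mu$ or the background
tends to zero. The bound $\delta(1-\eta)/2$ depends on none of these. In
particular, if $\delta=\frac12$ and $\eta\le\frac12$, as for the parameter values
chosen in~\cite{DLV}, Algorithm~\ref{alg} never halves the steplength more than
twice in one iteration.

\end{document}
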